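# Secret Sum Computation for Independent Sources with Arbitrary Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The destination of a network must compute the sum of real source signals. No node can generate randomness, and the signals on the wiretapped edges must be exactly independent of the sum. For standard Gaussian sources and a known wiretap set, Li and Li conjectured that this is possible if and only if a weak connectivity condition holds, and proved it for at most two wiretapped edges. We prove that their condition is necessary and sufficient for any number of wiretapped edges and for all independent sources that have densities. The result extends to an eavesdropper who picks an unknown member of a collection of wiretap sets, provided that no edge that can be wiretapped leaves a node fed securely by exactly one source. The main tool is an exact secret sharing scheme whose shares are deterministic functions of pairs of sources. Our schemes are measurable and use infinite precision. We also give two networks that satisfy the condition and show the limits of the result. On the first, no scheme exists for nonconstant i.i.d. sources with an atom. On the second, among light-tailed i.i.d. sources with a positive density on an interval, only Gaussian sources admit a continuous scheme with one real number per edge.

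## I. Introduction

In network coding [1], nodes may send arbitrary functions of what they receive. In secure network coding [2], an eavesdropper reads one set of edges from a given collection and must learn nothing about a secret. Li and Li [3] introduced *secret sum computation* over the real numbers, with sensor networks and federated learning in mind. Here the secret is the sum that the destination computes, edges have no capacity constraint, and nodes have no local randomness.

For i.i.d. standard Gaussian sources and one known wiretap set, they proposed the following criterion. Delete the wiretapped edges, together with the edges that the sources can reach only through wiretapped edges. A scheme should exist exactly when every source is still weakly connected to the destination. They proved necessity, and they proved sufficiency for at most two wiretapped edges.

Their schemes make the wiretapped signals uncorrelated with the sum, which gives secrecy because the sources are Gaussian. The method does not extend to general sources. It also cannot exploit the fact that an eavesdropper reads only one of several possible sets. This paper addresses both questions.

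1. For independent sources with arbitrary densities on $\mathbb R^m$ and a known wiretap set, the criterion is necessary and sufficient on every network (Theorem 2). The densities may differ, and no smoothness or moment condition is needed.
2. For the same sources and a collection of wiretap sets, a scheme exists if and only if each set separately satisfies the criterion (Theorem 2). Here we assume that no edge that can be wiretapped leaves a node fed securely by exactly one source. The statement is false without such an assumption.
3. The criterion is not sufficient for any nonconstant i.i.d. source with an atom (Theorem 1).
4. Suppose that the coding functions must be continuous and each edge carries one real number. On one six-node network, the Gaussian is then the only feasible law among light-tailed i.i.d. sources with a positive density on an interval (Theorem 5).

The first result contains the conjecture of [3], which is stated for general, possibly nonlinear, schemes. That special case also has a short direct proof (Section V), and the difficulty lies in the general case. We do not study whether scalar linear schemes always suffice for Gaussian sources and a known wiretap set.

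### A. Secrecy from Connectivity

When nodes can generate random keys, undirected connectivity is known to govern secret transmission in directed networks; see Jain [4] and Renault, Renou and Tomala [5]. Zhao and Sun [6] obtained a hypergraph connectivity condition for secure summation with groupwise keys. The combinatorial part of our scheme uses the same principle of keys that cancel, familiar from Chaum's protocol [7]. What is new is that we obtain keys with exact secrecy from the very signals whose sum must be hidden.

### B. Removing Randomization

Classical results in measure theory replace randomization by a function of continuous data. They include Rokhlin's independent complements [8], the purification theorem of Dvoretzky, Wald and Wolfowitz [9], and constructions of sets with prescribed marginals [10], [11]. Such results let a single node that knows two sources extract bits independent of their sum.

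In a network, different nodes see overlapping groups of sources, and their outputs must be *jointly* independent of the sum. The classical results do not provide this. We correct errors by successively finer oscillations, in the spirit of Nash [12].

### C. Other Related Works

Secure network function computation over finite alphabets has been studied with source security [13], with target-function security [14], and with more general security functions [15], [16]. These works concern rates in models with random keys. Tyagi, Narayan and Gupta [17] studied asymptotic secrecy of a function of discrete memoryless sources under public discussion. We are not aware of an earlier network criterion for exact secrecy of a sum of non-Gaussian real sources without local randomness.

Section II gives an example and Section III defines the model. Section IV treats sources with atoms. Section V states the main theorem and reduces it to a secret sharing theorem, which is proved in Section VI. Section VII treats continuous schemes.

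## II. Motivating Example

Place sources $1,\dots,n$ in a row, with $n\ge3$. For $1\le i<n$, a relay receives $X_i$ and $X_{i+1}$ and has an edge $e_i$ to the destination.

First suppose that all the $e_i$ are wiretapped and that source $n$ also has a secure edge to the destination. For i.i.d. Gaussian sources, the relays can send $X_i-X_{i+1}$. For i.i.d. gamma sources, they can send $X_i/X_{i+1}$, since ratios are independent of the sum [18]. A general density offers no such identity. Making each message separately independent of the sum is not enough, because the eavesdropper sees all of them.

Next remove the secure edge, and let the eavesdropper read all but one of the $e_i$, without revealing which. Linear schemes now fail even for Gaussian sources. Every message would be uncorrelated with the sum, and so would the output.

Theorem 2 gives a scheme in both situations, for all independent sources with densities.

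## III. Problem Formulation

A *network* is a finite directed acyclic graph $(V,E)$ with exactly one node $d$ of out-degree zero, the destination. The set $S$ of nodes of in-degree zero is the set of sources, and $d\notin S$. Source $s$ observes $X_s\in\mathbb R^m$. The $X_s$ are independent and their laws are known. Write $X=(X_s)_{s\in S}$ and $Z=\sum_s X_s$.

The signal $Y_e$ on an edge $e$ is a measurable function of the inputs of its tail. It takes values in a standard Borel space, so it can be encoded as one real number. Let $\mathcal W$ be a nonempty collection of subsets of $E$. A *secret coding scheme* is a choice of these functions and a decoder such that $d$ outputs $Z$ almost surely and
$$Y_W:=(Y_e)_{e\in W}\quad\text{is independent of }Z\quad\text{for every }W\in\mathcal W .$$
The model of [3] has $|\mathcal W|=1$.

Let $S_W(v)$ be the set of sources that reach $v$ by a directed path avoiding $W$. Paths of length zero are allowed. The *secrecy closure* of [3] is
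$$\mathrm{scl}(W)=W\cup\{(u,v)\in E: S_W(u)=\emptyset\}.$$
We call $W$ *non-separating* if every source is weakly connected to $d$ in $(V,E\setminus\mathrm{scl}(W))$.

We use an equivalent form of this condition. Define an undirected graph $\Gamma_W$ on $S\cup\{d\}$. Join two sources if both belong to some $S_W(v)$, and join $s$ to $d$ if $s\in S_W(d)$. Then
$$W\text{ is non-separating}\iff\Gamma_W\text{ is connected}.\tag{1}$$
Indeed, an edge $(u,v)\notin\mathrm{scl}(W)$ has $\emptyset\ne S_W(u)\subseteq S_W(v)$. Hence the sets $S_W(\cdot)$ of consecutive nodes on an undirected path outside $\mathrm{scl}(W)$ intersect, which gives one direction. For the other, a directed path that starts at a source and avoids $W$ also avoids $\mathrm{scl}(W)$.

An edge is *safe* if it belongs to no $W\in\mathcal W$. Let $S(v)$ be the set of sources that reach $v$ along safe edges. A node $h$ is a *hub* if $|S(h)|\ge2$. Our assumption is the following.

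**(A)** Either $|\mathcal W|=1$, or every edge leaving a node $v$ with $|S(v)|=1$ is safe.

For example, (A) holds if the sources report over safe edges to gateways, each gateway hears at least two sources, and the eavesdropper may read any $r$ of the remaining edges.

Finally, a *quantizer* $Q$ consists of a countable measurable partition of $\mathbb R^m$ for each source. The parts are called *cells*, and $Q(X)$ lists the cells that contain the $X_s$.

## IV. Source Signals with Atoms

Some condition on the source laws is needed.

**Theorem 1.** *Consider the network with edges $(1,a),(2,a),(2,d),(a,d)$ and the single non-separating wiretap set $\{(a,d)\}$. If $X_1,X_2$ are i.i.d. and nonconstant, and their law $\mu$ has an atom, then no secret coding scheme exists.*

*Proof.* Suppose a scheme exists, with wiretapped signal $F=f(X_1,X_2)$. Recovery gives $X_1=h(F,X_2)$ almost surely, for some measurable $h$. Let $p$ be the largest mass of an atom. For every value $y$,
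$$\mathbf P(F=y)\le\mathbf P(X_1=h(y,X_2))\le p.$$
Secrecy therefore gives, for every atom $x$,
$$\mu(x)^2\le\mathbf P(F=f(x,x),\,Z=2x)\le p\,\mathbf P(Z=2x).\tag{2}$$

Apply (2) to an atom $x_0$ of mass $p$. We get $p\le\sum_x\mu(x)\mu(2x_0-x)$, where $x$ runs over the atoms. This forces $\mu$ to be purely atomic, with $\mu(2x_0-x)=p$ for every atom $x$. So there are finitely many atoms.

The lexicographically largest atom $x$ has $\mathbf P(Z=2x)=\mu(x)^2$. Now (2) gives $p=1$, a contradiction. ∎

## V. Source Signals with Densities

**Theorem 2 (Main theorem).** *Let the sources be independent, each with a density on $\mathbb R^m$, and assume (A). A secret coding scheme exists if and only if every $W\in\mathcal W$ is non-separating.*

*In that case, for any quantizer $Q_0$, there is a scheme in which $d$ recovers every $X_s$ almost surely and each $Y_W$ is independent of the pair $(Z,Q_0(X))$.*

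Thus the individual sources can also be hidden exactly, up to any prescribed finite precision. The converse needs fewer assumptions. It extends the Gaussian converse of [3] and is proved in the Appendix.

**Theorem 3 (Converse).** *Let the sources be independent and nonconstant. If a secret coding scheme exists, then every $W\in\mathcal W$ is non-separating. This holds even if the sources have independent private randomness.*

Under the hypotheses of Theorem 2, private randomness at the sources therefore does not affect feasibility.

Assumption (A) cannot simply be dropped. Join a single source to $d$ by two disjoint paths, and let the eavesdropper read the first edge of either path. Both wiretap sets are non-separating. Yet each of the two signals is a function of $Z$ that is independent of $Z$, so both are constant.

For i.i.d. Gaussian sources and $\mathcal W=\{W\}$, the existence of a scheme follows directly from (1). Safe edges forward all available source signals, and each hub $h$ sends all differences $X_s-X_t$ with $s,t\in S(h)$ to $d$. We now describe what replaces these differences in general.

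### A. Secret Sharing without Randomness

Let $G$ be a finite multigraph without loops on the vertex set $S$. To distinguish its edges from those of the network, we call them *shares* and number them $1,\dots,N$. Fix a set $S_0\subseteq S$ of *anchors*.

Let $G_s$ be the set of shares incident with $s$. For a set $J$ of shares, put $J_s=J\cap G_s$ and $\partial J=\{s:J_s\ne\emptyset\}$. Call $J$ *unsaturated* if some $s\in\partial J$ is an anchor or has $J_s\ne G_s$. For any quantities $w_\alpha$ indexed by shares, write $w_J=\prod_{\alpha\in J}w_\alpha$.

**Theorem 4 (Sharing).** *Let the sources be independent with densities, and let $Q_1,Q_2,\dots$ be quantizers. There are $\pm1$-valued random variables $R_{n,\alpha}$ and $\kappa_n$, for $n\ge1$ and $1\le\alpha\le N$, with the following properties.*

*(a) $R_{n,\alpha}$ is a measurable function of the signals at the two endpoints of $\alpha$, and $\kappa_n$ is a measurable function of the signals at the anchors.*

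*(b) For all sets of shares $J_1,\dots,J_n$ with $J_n$ unsaturated,*
$$\mathbf E[R_{1,J_1}\cdots R_{n,J_n}\mid Z,Q_n(X)]=0 .$$

*(c) Almost surely, $\prod_{\alpha=1}^N R_{n,\alpha}=\kappa_n$ for all large $n$.*

Part (b) gives exact secrecy in every round. Part (c) allows finitely many rounds to fail, which repetition will repair.

### B. Proof of Achievability in Theorem 2

Assume that every $W\in\mathcal W$ is non-separating. Each safe edge $(u,v)$ forwards $(X_s)_{s\in S(u)}$. Take the anchors to be $S_0=S(d)$. If $S_0=S$, nothing more is needed, so assume otherwise.

Fix $W$. Say that $s$ *serves* $v$ if some hub $h$ with $s\in S(h)$ reaches $v$ by a path avoiding $W$. Define a graph $\Gamma'_W$ on $S\cup\{d\}$. Join two sources if they serve a common node, and join $s$ to $d$ if $s$ serves $d$ or is an anchor.

**Claim 1.** *$\Gamma'_W$ is connected.*

If $|\mathcal W|=1$, then $S_W(v)=S(v)$ for all $v$, so $\Gamma_W\subseteq\Gamma'_W$.

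Otherwise, let $s\in S_W(v)$, and take a path from $s$ to $v$ avoiding $W$. If the path has an unsafe edge, the tail of the first such edge is a hub by (A), so $s$ serves $v$. If it has none, then $s\in S(v)$. In either case, $s$ serves $v$ or $S(v)=\{s\}$. Taking $v=d$ shows that every edge $sd$ of $\Gamma_W$ is in $\Gamma'_W$.

Now let $s,t\in S_W(v)$ be distinct. If both serve $v$, they are adjacent in $\Gamma'_W$. Otherwise we may assume that $S(v)=\{s\}$ and that $t$ serves $v$. Follow outgoing edges from $v$ to the first node $v'$ that is a hub or is $d$. These edges are safe by (A). So $t$ serves $v'$, and either $s$ serves $v'$, or $v'=d$ and $s$ is an anchor. Thus $s$ and $t$ are connected in $\Gamma'_W$, and the claim follows from (1).

*The shares.* To create a share for $s$ at a hub $h$ with $s\in S(h)$, add to $G$ a new share joining $s$ to any other member of $S(h)$. The hub $h$ holds this share and knows the signals at both endpoints. For each $W$ we create the following *$W$-shares*.

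- For each pair of sources $s,t$ adjacent in $\Gamma'_W$, choose a node $v$ that both serve. Create one share for $s$ and one for $t$ at the corresponding hubs. Their values travel to $v$ along paths avoiding $W$. Node $v$ sends their product to $d$ along any path. We call these two shares a *$W$-pair*.
- For each $s$ that serves $d$, create a share for $s$ at the corresponding hub. Its value travels to $d$ along a path avoiding $W$. We call it a *direct* $W$-share.

By Claim 1, every non-anchor is an endpoint of some share.

*The messages.* For each non-anchor $s$ and each box $B$ with rational corners, consider the sign $2\cdot\mathbf 1\{X_s\in B\}-1$. List these signs as $\chi_1,\chi_2,\dots$, with each appearing infinitely often. Choose $Q_n$ so that $Q_n(X)$ determines $Q_0(X),\chi_1,\dots,\chi_n$, and apply Theorem 4.

In round $n$, the value of share $\alpha$ is $R_{n,\alpha}$, with one exception. If $\chi_n$ concerns source $s$, the holder of one designated share incident with $s$ multiplies its value by $\chi_n$. All rounds are transmitted together in one use of the network.

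*Recovery.* The destination knows $\kappa_n$. It multiplies $\kappa_n$ by all pair products and direct shares of round $n$. By (c), the result equals $\chi_n$ for all large $n$, almost surely. Each sign is repeated infinitely often, so the destination learns every sign and hence every $X_s$.

*Secrecy.* Fix $W$. The signal $Y_W$ is a function of the following *visible signs*, taken over all rounds: the values of the shares that are not $W$-shares, and the products of the $W$-pairs.

Take a nonempty finite set of visible signs, and let $n$ be the last round involved. Their product is a function of $Q_n(X)$ times $R_{1,J_1}\cdots R_{n,J_n}$. Here $J_n$ is nonempty, contains no direct $W$-share, and contains both or neither of the shares of each $W$-pair.

Suppose that $J_n$ is not unsaturated. Then every $s\in\partial J_n$ is a non-anchor with $G_s\subseteq J_n$. Such an $s$ does not serve $d$, since otherwise $J_n$ would contain a direct $W$-share. If $t$ is a source adjacent to $s$ in $\Gamma'_W$, their $W$-pair lies in $J_n$, so $t\in\partial J_n$. Thus $\partial J_n$ is disconnected from $d$ in $\Gamma'_W$, contradicting Claim 1.

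By (b), every nonempty finite product of visible signs therefore has conditional mean zero given $(Z,Q_0(X))$. So the visible signs are conditionally i.i.d. and uniform given this pair. In particular, $Y_W$ is independent of it. ∎

## VI. Proof of the Sharing Theorem

We first sketch the proof. Each source reads signs from a rapidly oscillating function of its signal, one sign for each incident share. At a non-anchor, these signs multiply to $1$. If each share takes the product of the signs from its two endpoints, then unsaturated products have conditional mean close to zero.

We remove the remaining error with corrections that depend on only countably many cells of each signal. The construction can therefore be repeated inside every cell without disturbing earlier rounds. The corrected shares take values in $[-1,1]$, and a martingale argument turns them into signs.

### A. Notation and Fine Labellings

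Let $p_s$ be the density of $X_s$, and put $p_{s,B}=p_s\mathbf 1_B$. A set $B$ is *regular* for $s$ if it is bounded and measurable, and $p_s$ is bounded and positive on it. We write $\|\cdot\|$ for the supremum norm.

We use two standard consequences of the Lebesgue density theorem. First, a regular set contains compact sets of its own density points whose complements in it have arbitrarily small measure. Second, a convolution of two or more functions $p_{s,B_s}$ with $B_s$ regular is continuous, and it is positive at every sum of density points of the $B_s$.

For a bounded function $\varphi$ of $(x_s)_{s\in U}$, its *profile* $T\varphi$ is the density of the signed measure
$$D\mapsto\mathbf E\Big[\varphi\cdot\mathbf 1\Big\{\sum_{s\in U}X_s\in D\Big\}\Big].$$
For a product $w_J$ we always take $U=\partial J$. If $\varphi$ and $\psi$ involve disjoint sets of sources, then $T(\varphi\psi)=T\varphi*T\psi$.

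A *kernel* for a pair $s,t$ is a bounded function of $(x_s,x_t)$ that depends only on the cells of $x_s$ and $x_t$ in some quantizer. Any finite family of kernels is determined by a single quantizer.

**Lemma 1.** *For each source $s$, fix a finite set of labels with probability weights, and a finite family of bounded measurable functions of bounded support. For every $\theta>0$ there are measurable labellings $\ell_s$ of $\mathbb R^m$ with the following property. Let $a_s$ belong to the family of $s$, and let $\varphi_s$ be a $[-1,1]$-valued function of the label with weighted mean $\bar\varphi_s$. Then, for all $s$ and all $U\subseteq S$ with $|U|\ge2$,*
$$\Big|\int a_s\varphi_s(\ell_s)-\bar\varphi_s\!\int a_s\Big|\le\theta,\qquad \Big\|\mathop{*}_{s\in U}\big(a_s\varphi_s(\ell_s)\big)-\mathop{*}_{s\in U}(\bar\varphi_sa_s)\Big\|\le\theta .$$

*Proof.* Let $\ell_s$ depend on the first coordinate with period $1/n_s$, giving each label its weighted fraction of a period. As $n_s\to\infty$, $\varphi_s(\ell_s)\to\bar\varphi_s$ in the weak-star topology of $L^\infty$.

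If $a$ and $b$ are bounded with bounded support, the set $\{a(\cdot)b(z-\cdot):z\in\mathbb R^m\}$ is compact in $L^1$. Hence $(a\varphi_s(\ell_s))*b\to\bar\varphi_s\,a*b$ uniformly.

By linearity, only finitely many $\varphi_s$ need be considered. Choose the $n_s$ one at a time, each time replacing an averaged factor by its labelled version. Each choice involves finitely many functions $b$, and can be made to add an error of at most $\theta/|S|$. ∎

A labelling is *fine* if $\theta$ is small enough for the finitely many functions under discussion. In particular, suppose that $\mathop{*}_s p_{s,B_s}$ is positive on a compact set. It stays positive there when each $B_s$ is restricted to a label of positive weight. One lower bound works for all sufficiently fine labellings.

### B. Exact Corrections

**Lemma 2.** *Let $B_s,B_t$ be regular, and suppose that $q:=p_{s,B_s}*p_{t,B_t}\ge c>0$ on a compact set $C$. For every continuous $e$ supported in $C$, there is a kernel $\delta$ vanishing outside $B_s\times B_t$ with*
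$$T\delta=e,\qquad\|\delta\|\le4\|e\|/c .$$

*Proof.* Assume $e\ne0$, and put $O=\{q>c/2\}$. Starting from $e_0=e$, we construct continuous functions $e_n$ with compact support in $O$ and $\|e_n\|\le8^{-n}\|e\|$.

Given $e_n$, let $g=e_n/q$ on $O$ and $g=0$ elsewhere. This function is uniformly continuous. Lemma 1, with a label of weight $2^{-n}$, gives sets $I_n\subseteq B_s$ and $I'_n\subseteq B_t$ of probability at most $2^{1-n}$ such that
$$q_n:=4^n\,p_{s,I_n}*p_{t,I'_n}$$
is as close to $q$ as we wish. Let $[x]_n$ denote rounding to a grid, and put
$$\delta_n(x,y)=4^n\,\mathbf 1_{I_n}(x)\,\mathbf 1_{I'_n}(y)\,g([x]_n+[y]_n).$$

This is a finite linear combination of indicators of product sets, so $T\delta_n$ is continuous. As the mesh of the grid tends to zero, $T\delta_n\to gq_n$ uniformly, and its support eventually lies in a compact subset of $O$. Since $gq=e_n$, we can arrange that $e_{n+1}:=e_n-T\delta_n$ has the required properties.

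We have $\|\delta_n\|\le2^{1-n}\|e\|/c$. Hence $\delta=\sum_{n\ge0}\delta_n$ satisfies $T\delta=e$ and the stated bound.

It remains to check that $\delta$ is a kernel. It depends on $x$ only through the list of pairs $(n,[x]_n)$ with $x\in I_n$, and similarly for $y$. By the Borel–Cantelli lemma, these lists are almost surely finite. Set $\delta=0$ where either list is infinite. There are only countably many finite lists, so $\delta$ is a kernel. ∎

The next lemma changes the profile of one product while leaving all its proper subproducts unaffected.

**Lemma 3.** *Let $J$ be a nonempty connected set of shares, and let $B_s$ be regular for $s\in\partial J$. Suppose that $\mathop{*}_{s\in\partial J}p_{s,B_s}>0$ on a compact set $C$, and let $r>0$. There are $\eta>0$ and a probability measure $\omega$ supported in $\{|z|\le r\}$ with the following property.*

*For every continuous $e$ supported in $C$ with $\|e\|\le\eta$, there are kernels $g_\alpha$, $\alpha\in J$, with $|g_\alpha|\le1$ and*
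$$Tg_J=\omega*e,\qquad Tg_I=0\quad\text{for }\emptyset\ne I\subsetneq J .$$
*If $\alpha$ has endpoints $s,t$, then $g_\alpha$ vanishes outside $B_s\times B_t$.*

*Proof.* We use induction on $|J|$. For $|J|=1$, apply Lemma 2 and let $\omega$ be the point mass at $0$.

For $|J|>1$, choose $\beta\in J$ such that $J'=J\setminus\{\beta\}$ is connected. We can take a share on a cycle, or a leaf edge if $J$ is a tree. Let $\beta$ have endpoints $u,v$, with $u\in\partial J'$. Call $v$ *new* if $v\notin\partial J'$, and *old* otherwise.

*Localization.* Choose compact sets $B'_s\subseteq B_s$ of density points of $B_s$, large enough that $\mathop{*}_{s\in\partial J}p_{s,B'_s}>0$ on $C$. Let $O$ be the open set where $\mathop{*}_{s\in\partial J'}p_{s,B'_s}>0$.

If $v$ is new, each point of $C$ lies in $O+y$ for some density point $y$ of $B'_v$. Finitely many such translates $O+y_1,\dots,O+y_n$ cover $C$. If $v$ is old, take $n=1$ and $y_1=0$.

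Choose continuous functions $0\le\zeta_i\le1$ with compact support in $O+y_i$ and $\sum_i\zeta_i=1$ on $C$. Decrease $r$ so that $O$ contains the closed $r$-neighborhood $C'$ of $\bigcup_i(\operatorname{supp}\zeta_i-y_i)$.

*Disjoint copies.* Label each $s\in\partial J'$ with the labels $0$ and $(i,\pm)$, $1\le i\le n$, all of equal weight. Let $B_s^{i,\pm}$ be the part of $B'_s$ with label $(i,\pm)$. Let $B_s^0$ be the part of $B_s$ with label $0$. If $v$ is new, put $B_v^0=B_v$. For a fine labelling,
$$\mathop{*}_{s\in\partial J'}p_{s,B_s^{i,\pm}}>0\ \text{ on }C',\qquad p_{u,B_u^0}*p_{v,B_v^0}>0\ \text{ on }B'_u+B'_v .$$
Apply the induction hypothesis to $J'$, the sets $B_s^{i,\pm}$, the compact set $C'$ and the radius $r/(3n)$. This gives measures $\omega^{i,\pm}$.

If $v$ is new, let $P_i$ be the part of $B'_v$ within distance $r/(3n)$ of $y_i$. Put $c_i=\mathbf P(X_v\in P_i)>0$, and let $\pi_i$ be the law of $X_v-y_i$ given $X_v\in P_i$. If $v$ is old, put $P_1=B_v^{1,+}$ and $c_1=1$, and let $\pi_1$ be the point mass at $0$. Define
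$$\omega=\mathop{*}_{i=1}^n\big(\omega^{i,+}*\omega^{i,-}*\pi_i\big),$$
and let $\omega_i$ be the same convolution with the factor $\pi_i$ omitted.

*The kernels.* Put $h=\sum_i\mathbf 1_{B_u^{i,+}}(x_u)\mathbf 1_{P_i}(x_v)$. Its profile is continuous and supported in $B'_u+B'_v$. Lemma 2 gives a kernel $\delta$ on $B_u^0\times B_v^0$ with $T\delta=-Th$. Set $g_\beta=\lambda(h+\delta)$, with $\lambda>0$ small enough that $|g_\beta|\le1$. Then $Tg_\beta=0$.

Given $e$, put
$$F_i=(\lambda c_i)^{-1}\,\omega_i*\big[(\zeta_ie)(\cdot+y_i)\big].$$
For either sign, $\pm F_i$ is the convolution of $\omega^{i,\pm}$ with a continuous function supported in $C'$, of norm at most $\|e\|/(\lambda c_i)$. If $\eta$ is small, the induction hypothesis gives kernels $g_\alpha^{i,\pm}$, $\alpha\in J'$, on the sets $B_s^{i,\pm}$. Their full product has profile $\pm F_i$, and their nonempty proper subproducts have profile zero. For $\alpha\in J'$, put $g_\alpha=\sum_{i,\pm}g_\alpha^{i,\pm}$. The summands have disjoint supports, so $|g_\alpha|\le1$.

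*Verification.* Profiles factor over connected components, so it suffices to consider connected $I$. The case $I=\{\beta\}$ is done.

If $I\subseteq J'$, connectivity forces all labels in a nonzero term to agree. Thus $g_I=\sum_{i,\pm}g_I^{i,\pm}$. Its profile is zero if $I\ne J'$, and is $\sum_i(F_i-F_i)=0$ if $I=J'$.

Finally, let $I=I'\cup\{\beta\}$ with $\emptyset\ne I'\subseteq J'$. Every component of $I'$ touches $u$ or $v$. The kernels of $J'$ vanish on label $0$, so $\delta$ does not contribute, and
$$g_I=\lambda\sum_i g_{I'}^{i,+}\,\mathbf 1_{B_u^{i,+}}(x_u)\,\mathbf 1_{P_i}(x_v).$$
An indicator whose variable lies in $\partial I'$ is redundant. Any other indicator contributes a convolution factor. So $Tg_I=0$ unless $I'=J'$, and
$$Tg_J=\lambda\sum_ic_i\,(F_i*\pi_i)(\cdot-y_i)=\omega*\sum_i\zeta_ie=\omega*e .\qquad∎$$

### C. One Round

**Lemma 4.** *For every $G$, $S_0$, quantizer $Q$ and $\varepsilon>0$, there are kernels $w_\alpha$ with $|w_\alpha|\le1$, and a sign $\kappa$ determined by a quantizer of the anchor signals, such that*
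$$\mathbf E[w_J\mid Z,Q(X)]=0\ \text{ for every unsaturated }J,\qquad\mathbf P\Big(\prod_{\alpha=1}^Nw_\alpha=\kappa\Big)\ge1-\varepsilon .$$

*Proof.* Assume $N\ge1$. Refine $Q$ so that each cell is regular or has probability zero. For a choice $\mathbf A=(A_s)_{s\in\partial J}$ of cells, let $\mathbf 1_{\mathbf A}$ be the indicator of their product. By independence of the sources, the first conclusion follows if
$$T(w_J\mathbf 1_{\mathbf A})=0\tag{3}$$
for all unsaturated $J$ and all $\mathbf A$. An unsaturated set has an unsaturated connected component, so it suffices to prove (3) for connected $J$.

**Step 1: Nested sets.** Choose finitely many *active* cells of positive probability for each source. In each active cell $A$, choose compact sets $A^1,\dots,A^N$ with
$$A^1\subseteq\dots\subseteq A^N\subseteq A^{N+1}:=A,$$
where every point of $A^i$ is a density point of $A^{i+1}$. Make these choices so that, with probability at least $1-\varepsilon/3$, every $X_s$ lies in one of its sets $A^1$. All our kernels will vanish on inactive cells.

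A *task* is a pair $\sigma=(J,\mathbf A)$, where $J$ is connected and unsaturated and $\mathbf A$ consists of active cells. There are finitely many tasks. By compactness, there is $\rho>0$ with the following properties.

(i) For each task $\sigma$, $\mathop{*}_{s\in\partial J}p_{s,A_s}$ is positive on the closed $\rho$-neighborhood $C_\sigma$ of $\sum_{s\in\partial J}A_s^N$.

(ii) For each share $\alpha$ with endpoints $s,t$, and all active $A_s,A_t$, the function $p_{s,A_s^{\alpha+1}}*p_{t,A_t^{\alpha+1}}$ is positive on the closed $\rho$-neighborhood of $A_s^\alpha+A_t^\alpha$.

**Step 2: Reserving space.** Take a first labelling with one label for each task and a *main* label of weight close to $1$. Let $M_s$ be the set where $s$ has the main label. Choose the weights and fineness so that:

- (i) holds after restricting each $A_s$ to the label $\sigma$;
- (ii) holds after restricting both sets to the main label;
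- with probability at least $1-2\varepsilon/3$, every $X_s$ lies in $M_s$ and in one of its sets $A^1$.

**Step 3: Constants.** For an anchor $s$, let $K_s=\{\pm1\}^{G_s}$. For a non-anchor, let $K_s$ be the subgroup of vectors whose entries multiply to $1$.

A second labelling of source $s$ will use the labels $(j,k)\in\{0,\dots,N\}\times K_s$. In its weights, $j$ and $k$ are independent, $k$ is uniform, and every $j$ has positive weight. Take the weight of $j=0$ close enough to $1$ that, for all sufficiently fine second labellings,
$$\mathbf P\big(\text{every }X_s\text{ lies in }M_s\text{ and in some }A^1,\text{ and has }j=0\big)\ge1-\varepsilon .\tag{4}$$

We fix these weights now and choose the fineness last. There is $c>0$ such that, for all sufficiently fine second labellings, the convolutions in (ii) are at least $c$ on the stated neighborhoods after both sets are restricted to the main label and to any second labels.

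Choose $0<r\le\rho/N$ such that each of the finitely many functions
$$p_{s,A_s^\alpha\cap M_s}*p_{t,A_t^\alpha\cap M_t}\tag{5}$$
changes by at most $c/8$ under shifts of length at most $r$.

For each task $\sigma$, apply Lemma 3 to its set $J$, the parts of its cells with first label $\sigma$, and $C_\sigma$. This gives $\omega_\sigma$ and $\eta_\sigma$. Use radii small enough that
$$\Omega:=\mathop{*}_\sigma\omega_\sigma$$
is supported in $\{|z|\le r\}$. None of $c,r,\omega_\sigma,\eta_\sigma$ depends on the fineness of the second labelling.

**Step 4: The main kernels.** Let $x$ have second label $(j,k)$ at source $s$. For $\alpha\in G_s$, put
$$f_{s,\alpha}(x)=\begin{cases}k_\alpha&\text{if }j<\alpha\text{ and }x\in M_s\cap A^\alpha\text{ for an active cell }A,\\0&\text{otherwise.}\end{cases}$$
For a share $\alpha$ with endpoints $s,t$, put $u_\alpha=f_{s,\alpha}(x_s)f_{t,\alpha}(x_t)$.

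For an active cell $A_s$ and a nonempty set $L\subseteq G_s$ with least element $\alpha$, define
$$a_{s,L}=p_{s,A_s}\prod_{\beta\in L}f_{s,\beta}=p_{s,A_s^\alpha\cap M_s}\cdot\mathbf 1\{j<\alpha\}\,k_L .\tag{6}$$
The weighted mean of $\mathbf 1\{j<\alpha\}k_L$ lies in $[0,1]$. It is zero if $s$ is an anchor or $L\ne G_s$.

Lemma 3 can cancel an error only if that error has $\omega_\sigma$ as a convolution factor. We therefore modify the $u_\alpha$ so that every product acquires the factor $\Omega$.

Fix $\alpha$ with endpoints $s,t$, and fix active cells $A_s,A_t$. Let $L$ and $L'$ range over the subsets of $\{\beta\in G_s:\beta>\alpha\}$ and $\{\beta\in G_t:\beta>\alpha\}$ respectively. Put
$$b_{L,L'}=a_{s,L\cup\{\alpha\}}*a_{t,L'\cup\{\alpha\}},\qquad e_{L,L'}=\Omega*b_{L,L'}-b_{L,L'}.$$
For a fine second labelling, $b_{L,L'}$ is within $c/16$ of the function (5) multiplied by a constant in $[0,1]$. Hence $\|e_{L,L'}\|\le c/4$. Also, $e_{L,L'}$ is supported within distance $r$ of $A_s^\alpha+A_t^\alpha$.

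For $k\in K_s$ and $k'\in K_t$, apply Lemma 2 to the parts of $A_s^{\alpha+1}\cap M_s$ and $A_t^{\alpha+1}\cap M_t$ with second labels $(\alpha,k)$ and $(\alpha,k')$. We obtain a kernel $\delta_{k,k'}$ on their product with
$$T\delta_{k,k'}=\frac1{|K_s||K_t|}\sum_{L,L'}k_L\,k'_{L'}\,e_{L,L'} .$$
There are at most $|K_s||K_t|$ pairs $(L,L')$, so $|\delta_{k,k'}|\le1$. Since no $L$ contains $\alpha$, the characters $k\mapsto k_L$ of $K_s$ are distinct. The same holds for $K_t$. Orthogonality gives
$$\sum_{k,k'}k_L\,k'_{L'}\,T\delta_{k,k'}=e_{L,L'} .\tag{7}$$

Let $\delta_\alpha$ be the sum of these kernels over all $k,k'$ and all pairs of active cells, and put $\hat w_\alpha=u_\alpha+\delta_\alpha$. The summands have disjoint supports, so $|\hat w_\alpha|\le1$.

**Claim 2.** *For every task $(J,\mathbf A)$ there is an integer $1\le n\le N$ such that*
$$T(\hat w_J\mathbf 1_{\mathbf A})=\Omega^{*n}*\Big(\mathop{*}_{s\in\partial J}a_{s,J_s}\Big).$$

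Call $\alpha\in J$ *leading* if it is the least share of $J$ at both of its endpoints. Leading shares have no endpoints in common, and $\min J$ is leading. Let $n$ be their number.

If $\alpha$ is not leading, some $\beta\in J$ with $\beta<\alpha$ meets it at a source $s$. Wherever $\delta_\alpha\ne0$, this source has $j=\alpha$, so $u_\beta=\delta_\beta=0$. Thus $\delta_\alpha$ may be dropped from $\hat w_J$ for every non-leading $\alpha$.

What remains is a product of functions of disjoint sets of variables. There is one factor for each leading share, and one for each other source in $\partial J$. Such a source $s$ contributes the profile $a_{s,J_s}$.

For a leading share $\alpha$ with endpoints $s,t$, put $L=J_s\setminus\{\alpha\}$ and $L'=J_t\setminus\{\alpha\}$. Wherever $\delta_{k,k'}\ne0$, we have $f_{s,\beta}=k_\beta$ for $\beta\in L$, because $j=\alpha<\beta$ and $A_s^{\alpha+1}\subseteq A_s^\beta$. The same holds at $t$. By (7), the factor of $\alpha$ has profile $b_{L,L'}+e_{L,L'}=\Omega*b_{L,L'}$. Convolving the profiles proves the claim.

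**Step 5: Cancelling the errors.** For a task $\sigma=(J,\mathbf A)$, the set $J$ is unsaturated. So at least one function $a_{s,J_s}$ has a label factor of mean zero in (6). By Lemma 1, a sufficiently fine second labelling gives
$$\Big\|\mathop{*}_{s\in\partial J}a_{s,J_s}\Big\|\le\eta_\sigma$$
for every task. By Claim 2,
$$-T(\hat w_J\mathbf 1_{\mathbf A})=\omega_\sigma*e_\sigma,$$
where $e_\sigma$ is continuous and $\|e_\sigma\|\le\eta_\sigma$. It is supported in $C_\sigma$, because $nr\le\rho$.

Let $g_\alpha^\sigma$ be the kernels that Lemma 3 gives for $e_\sigma$, with $g_\alpha^\sigma=0$ for $\alpha\notin J$. Define
$$w_\alpha=\hat w_\alpha+\sum_\sigma g_\alpha^\sigma .$$
In each variable, the summands live on different first labels. Hence $|w_\alpha|\le1$, and $w_J=\hat w_J+\sum_\sigma g_J^\sigma$ for connected $J$.

Fix a task $(J,\mathbf A)$. If $\sigma\ne(J,\mathbf A)$, then $g_J^\sigma\mathbf 1_{\mathbf A}$ is either zero or a proper subproduct of the kernels of $\sigma$. Either way its profile is zero. The term $\sigma=(J,\mathbf A)$ cancels $T(\hat w_J\mathbf 1_{\mathbf A})$. This proves (3).

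Finally, let $k(s)$ be the sign vector in the second label of $X_s$, and put $\kappa=\prod_{s\in S_0}k(s)_{G_s}$. On the event in (4), all corrections vanish and
$$\prod_\alpha w_\alpha=\prod_{s\in S}k(s)_{G_s}=\kappa .\qquad∎$$

### D. Proof of Theorem 4

We maintain a finite list of kernels with values in $[-1,1]$, together with a current quantizer $Q$. After every operation, we refine $Q$ so that it determines all kernels and signs constructed so far. Stage $n$ has two parts.

*Creation.* Refine $Q$ so that it determines $Q_n$. Apply Lemma 4 with $\varepsilon=2^{-n}$ to obtain kernels $w_{n,\alpha}$ and a sign $\kappa_n$. The kernels of earlier rounds are functions of $Q(X)$. Hence, whenever $J_n$ is unsaturated,
$$\mathbf E[w_{1,J_1}\cdots w_{n,J_n}\mid Z,Q_n(X)]=0 .\tag{8}$$
We also have
$$\mathbf E\Big[\kappa_n\prod_\alpha w_{n,\alpha}\Big]\ge1-2^{1-n}.\tag{9}$$

*Sharpening.* Treat each kernel $w$ on the list in turn. Apply Lemma 4 to the current $Q$ and a single share with the same endpoints as $w$, taking both endpoints as anchors. This gives a kernel $\xi$ with
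$$|\xi|\le1,\qquad\mathbf E[\xi\mid Z,Q(X)]=0,\qquad\mathbf P(|\xi|=1)\ge1-2^{-n}.$$
Replace $w$ by $w'=w+(1-|w|)\xi$. This is again a kernel for the same pair, with values in $[-1,1]$.

The replacement changes each product in (8) or (9) by $\xi$ times a bounded function of $Q(X)$. So all instances of (8) and (9) established so far remain true.

The successive versions of a fixed kernel form a bounded martingale. They converge almost surely to a measurable function of its two source signals. At stage $n$,
$$\mathbf E[w'^2]=\mathbf E[w^2]+\mathbf E[(1-|w|)^2\xi^2]\ge\mathbf E[w^2]+\mathbf E[(1-|w|)^2]-2^{-n}.$$
The second moments are at most $1$, so $\mathbf E[(1-|w|)^2]$ is summable over the stages. The limit is therefore $\pm1$ almost surely.

Let $R_{n,\alpha}$ be the limit of $w_{n,\alpha}$. Then (a) holds, and bounded convergence in (8) gives (b). From (9) we get $\mathbf P(\prod_\alpha R_{n,\alpha}\ne\kappa_n)\le2^{-n}$, so (c) follows from the Borel–Cantelli lemma. ∎

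## VII. Continuous Coding Schemes

The schemes above are only measurable, whereas the linear schemes of [3] depend continuously on the signals. We show that continuity singles out the Gaussian law when each edge carries one real number.

Let the sources be real and i.i.d., with a density that is positive on an open interval $I$ and zero elsewhere. The interval may be unbounded. Call a scheme *continuous* if every edge carries one real number and every coding function, including the decoder, is continuous on the inputs produced by source values in $I$.

**Theorem 5.** *Consider the network with edges*
$$(1,a),\ (2,a),\ (a,b),\ (3,b),\ (b,d),\ (2,d)$$
*and the single non-separating wiretap set $\{(a,b)\}$. Let the sources be as above, with $\mathbf E\exp(|X_1|^{1+\epsilon})<\infty$ for some $\epsilon>0$. A continuous secret coding scheme exists if and only if the sources are Gaussian.*

*Proof.* For Gaussian sources, node $a$ sends $X_1-X_2$, node $b$ adds $X_3$, and $d$ adds $2X_2$.

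Conversely, take a continuous scheme. Write the signal on $(a,b)$ as $f(x_1,x_2)$, and the signal on $(b,d)$ as $g(f(x_1,x_2),x_3)$. By continuity, the output equals $x_1+x_2+x_3$ on all of $I^3$. Thus $f(\cdot,y)$ is injective for each $y\in I$. It is a homeomorphism onto an open interval $U_y$, with inverse $h_y$.

Fix $y$. The continuous function $(x,x')\mapsto g(f(x,y),x')$ maps distinct segments $\{x+x'=\text{const}\}$ of $I^2$ to disjoint intervals. All but countably many of these intervals are points. By continuity, all of them are points. Hence, for $u,u'\in U_y$ and $x,x'\in I$,
$$g(u,x)=g(u',x')\iff h_y(u)+x=h_y(u')+x'.$$

The left side does not involve $y$. For nearby $u,u'\in U_y\cap U_{y'}$, we can choose $x,x'\in I$ satisfying the right side. It follows that $h_y-h_{y'}$ is locally constant on $U_y\cap U_{y'}$.

The sets $U_y$ form an open cover of the interval $f(I^2)$. Adding up the increments of the $h_y$ along this interval gives a continuous function $h$ such that $h-h_y$ is constant on each $U_y$. Therefore
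$$h(f(x,y))=x-\gamma(y)$$
for a continuous function $\gamma$. By secrecy, $D=X_1-\gamma(X_2)$ is independent of $Z$.

The tail assumption makes $M(\theta)=\mathbf Ee^{\theta X_1}$ an entire function of finite order. For complex $\theta$ and real $t$, computing $\mathbf Ee^{\theta Z+itD}$ in two ways gives
$$M(\theta+it)\;\mathbf E\big[e^{\theta X_2-it\gamma(X_2)}\big]\;M(\theta)=\mathbf E[e^{itD}]\;M(\theta)^3 .$$

Suppose that $M(\theta_0)=0$. Taking $\theta=\theta_0-it$ shows that $M(\theta_0-it)=0$ for all small real $t$. Then $M$ vanishes identically, which is impossible.

So $M$ has no zeros. By Hadamard's factorization theorem, it is the exponential of a polynomial. Marcinkiewicz's theorem states that if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two [19]. Hence $X_1$ is Gaussian. ∎

On this network, uniform sources admit a scheme by Theorem 2, but no continuous one. Our results do not classify atomless laws without a density, dependent sources, or wiretap collections that violate (A).

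## Appendix

### A. Proof of the Converse in Theorem 3

Suppose that a scheme exists and that some $W\in\mathcal W$ is not non-separating. By (1), $\Gamma_W$ has a component $P\subseteq S$ that does not contain $d$. Each set $S_W(v)$ is contained in $P$ or disjoint from it, and $S_W(d)$ is disjoint from it.

Let $H$ collect the signals and private randomness of the sources in $P$. Let $H'$ collect those of the other sources. Then $H$ and $H'$ are independent.

List the wiretapped signals as $Y_1,\dots,Y_k$, in a topological order of their tails. Each $Y_i$ is a function of $Y_1,\dots,Y_{i-1}$ and just one of $H,H'$. Conditioning on such a function preserves conditional independence. By induction, $H$ and $H'$ are conditionally independent given $Y_W$.

The output $Z$ is a function of $(Y_W,H')$, so it is conditionally independent of $H$ given $Y_W$. It is also independent of $Y_W$. Hence $Z$ is independent of $H$, and in particular of $U=\sum_{s\in P}X_s$.

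Write $\phi$ for characteristic functions. Since $U$ is independent of both $Z$ and $Z-U$,
$$\phi_{Z-U}=\phi_Z\,\overline{\phi_U}=\phi_{Z-U}\,|\phi_U|^2 .$$
Thus $|\phi_U|=1$ near the origin, so $U$ is constant. This is impossible for a nonempty sum of independent nonconstant variables. ∎

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[2] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] S. Li and C. T. Li, "Arithmetic network coding for secret sum computation," arXiv:2201.03032, 2022.

[4] K. Jain, "Security based on network topology against the wiretapping attack," *IEEE Wireless Commun.*, vol. 11, 2004.

[5] J. Renault, L. Renou, and T. Tomala, "Secure message transmission on directed networks," *Games Econ. Behav.*, vol. 85, 2014.

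[6] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

[7] D. Chaum, "The dining cryptographers problem: Unconditional sender and recipient untraceability," *J. Cryptology*, vol. 1, 1988.

[8] V. A. Rokhlin, "On the fundamental ideas of measure theory," *Mat. Sbornik*, vol. 25, 1949.

[9] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, vol. 22, 1951.

[10] J. V. Romanovsky and V. N. Sudakov, "On the existence of independent partition," *Trudy Mat. Inst. Steklov.*, vol. 79, 1965.

[11] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp, "Existence of probability measures with given marginals," *Ann. Probab.*, vol. 19, 1991.

[12] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

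[13] X. Guang, Y. Bai, and R. W. Yeung, "Secure network function computation for linear functions, Part I: Source security," arXiv:2207.06757, 2022.

[14] Y. Bai, X. Guang, and R. W. Yeung, "Secure network function computation for linear functions, Part II: Target-function security," arXiv:2504.17514, 2025.

[15] M. Xu, Q. Chen, and G. Ge, "Network function computation with vector linear target function and security function," arXiv:2602.07316, 2026.

[16] Q. Zhou and F.-W. Fu, "Secure network function computation for general target and security functions," arXiv:2604.01051, 2026.

[17] H. Tyagi, P. Narayan, and P. Gupta, "When is a function securely computable?" *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] E. Lukacs, "A characterization of the gamma distribution," *Ann. Math. Statist.*, vol. 26, 1955.

[19] E. Lukacs, *Characteristic Functions*, 2nd ed. Griffin, 1970.
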